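# Convex–Concave Tensor Robust Principal Component Analysis Beyond the Limits of Monotone Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost all regularizers used in tensor robust principal component analysis are nondecreasing functions of the singular values. The convex–concave model of Liu et al. (2024) instead gives negative weights to the large singular values. We prove that negative weights enlarge the range of exact recovery by a polynomial factor. The setting is the standard image experiment, in which a fraction $q$ of the pixels is kept and the others are replaced by uniformly random values. For incoherent $n\times n$ matrices of rank $r$, the $\ell_1$ loss with any monotone regularizer breaks down at $q=1/2$. Even with the best convex loss, a monotone regularizer needs $q\gtrsim(r/n)^{1/4}$. In contrast, a convex–concave regularizer with the $\ell_1$ loss recovers exactly once $q\gtrsim(r\log n/n)^{1/2}$. Both exponents are sharp for the respective classes. The recovery theorem is global, does not involve a condition number, and holds for tensors of low average rank with whole tubes corrupted. It extends to approximately low-rank signals and to arbitrary replacement distributions. A polynomial-time algorithm attains the same range up to one logarithmic factor. For $q\gtrsim(r\log n/n)^{1/3}$, a variant of the model has the ground truth as its only stationary point.

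**Keywords** Low-rank tensor recovery · Convex–concave regularization · Impulse noise · Exact recovery · Lower bounds

## 1 Introduction

Principal component analysis extracts low-dimensional structure from data, but gross errors can destroy it. Robust PCA (Candès et al., 2011) and its tensor version (Lu et al., 2020) remove such errors by solving

$$\min_X\ \mathcal R(X)+\|Y-X\|_1, \tag{1}$$

where $Y$ is observed and $\mathcal R$ is a multiple of the matrix or tensor nuclear norm. Many later models use weighted, truncated or concave functions of the singular values. These penalties are still *monotone*: increasing a singular value never lowers the penalty.

The convex–concave singular value separation (CCSVS) of Liu et al. (2024) abandons monotonicity. It penalizes the small singular values and rewards the large ones. Can this recover anything that monotone penalties cannot?

We answer this question for the noise used in their image experiments, where randomly chosen pixels receive random values. Existing theory leaves three gaps here. First, guarantees for a majority of corrupted entries require errors with symmetric signs. Replacement errors are not symmetric, since bright pixels tend to become darker and dark pixels brighter. Second, all colors of a pixel are corrupted together. Third, the guarantee for CCSVS is local and approximate, and shows no advantage over the nuclear norm.

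The following table summarizes the answer for $n\times n$ matrices of rank $r$, with bounded incoherence and entries in $[-1,1]$. Each entry is kept with probability $q$ and is otherwise uniform on $[-1,1]$. The necessary conditions refer to the worst case over such matrices.

| Entrywise loss | Spectral penalty | Necessary | Sufficient |
|---|---|---|---|
| $\ell_1$ | monotone | $q\ge 1/2-o(1)$ (Proposition 3) | $q$ near 1 (Candès et al., 2011) |
| any convex loss | monotone | $q\gtrsim(r/n)^{1/4}$ (Theorem 4) | $q\gtrsim(r\log n/n)^{1/4}$ (Theorem 1) |
| $\ell_1$ | negative weights allowed | $q\gtrsim(r/n)^{1/2}$ (Theorem 5) | $q\gtrsim(r\log n/n)^{1/2}$ (Theorem 3) |

Our contributions are the following.

- We prove that the ground truth is the unique global minimizer of a convex–concave model, even when all but a polynomially small fraction of the pixels are replaced (Theorem 3). For matrices this gives exact recovery by CCSVS itself, with suitable weights and a range constraint (Corollary 1).
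- We prove that no convex loss combined with a monotone penalty, convex or not, comes within a polynomial factor of this range (Theorem 4).
- We give a polynomial-time algorithm for nearly the whole range (Theorem 2). The replacement distribution may be unknown if $q$ and the median of the signal are known roughly (Proposition 2).
- In a range that is still beyond all the monotone models above, a convex–concave iteration reaches the ground truth in finitely many steps from every starting point (Theorem 1).

Sections 2 and 3 review earlier work and fix notation. Section 4 introduces the models, and Sect. 5 states the probabilistic estimates. Sections 6 and 7 describe and analyze the algorithms. Sections 8 and 9 contain the recovery theorem and the lower bounds. Section 10 discusses their scope. The longer proofs are in the Appendix.

## 2 Related Works

(1) *RPCA and TRPCA.* Candès et al. (2011) and Lu et al. (2020) prove exact recovery when a small constant fraction of randomly located entries is corrupted. Ganesh et al. (2010) allow any constant fraction below one if the error signs are independent and symmetric. Under the same sign assumption, Chen et al. (2013, Theorem 2) allow $q^2\gtrsim\mu r\log^6n/n$, where $\mu$ is the incoherence. For symmetric noise, d'Orsi et al. (2021) obtain consistent estimation when $q\gg\sqrt{r/n}$ and show that this order is necessary.

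(2) *Nonconvex penalties.* Weighted nuclear norms (Gu et al., 2017; Gao et al., 2020) and partial sums of singular values (Zhang & Peng, 2019) are monotone. So are Schatten quasi-norms, rank constraints, and all convex unitarily invariant functions. Theorem 4 applies to all of them. The ratio of nuclear and Frobenius norms (Zheng et al., 2025) is covered by Proposition 3.

(3) *CCSVS.* For a matrix, Liu et al. (2024) use

$$\operatorname{Sep}(X)=\omega\sum_{j>r}\sigma_j(X)-\sum_{j\le r}\omega_j\sigma_j(X),\qquad \omega_1\ge\dots\ge\omega_r\ge0. \tag{2}$$

For a tensor they take a weighted sum over the Fourier slices. Their Theorem 7 compares objective values in a ball around the truth, with an additive slack proportional to the radius. It does not assert that the truth is a minimizer.

(4) *Other works.* Correcting a loss for the expected effect of corruption is an established idea (Loh & Wainwright, 2012; Natarajan et al., 2013). So is the use of symmetrization and contraction to bound the error of robust low-rank estimators (Elsener & van de Geer, 2018). Our first algorithm is a form of the convex–concave procedure (Yuille & Rangarajan, 2003). The second adapts regularized dual averaging (Xiao, 2010) with restarts in $\ell_1$ geometry (Agarwal et al., 2012; Juditsky & Nesterov, 2014).

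## 3 Preliminaries

### 3.1 Notations

Tensors are real and of size $n_1\times n_2\times n_3$. Put

$$d=n_1n_2n_3\ge3,\qquad n=\max\{n_1,n_2\},\qquad m=\min\{n_1,n_2\}.$$

An entry of $X$ is written $X_e$. The norms $\|X\|_u$, $1\le u\le\infty$, are entrywise, and $\mathbb B=\{X:\|X\|_\infty\le1\}$. The operator $P_S$ sets the entries outside an index set $S$ to zero. Scalar functions act entrywise, and $\operatorname{sgn}(0)=1$. The letters $C,c$ denote positive absolute constants.

Let $\bar X^{(k)}$ be the $k$-th frontal slice after the discrete Fourier transform along the tubes. Then $\|X\|_F^2=n_3^{-1}\sum_k\|\bar X^{(k)}\|_F^2$. The tensor nuclear norm and its dual norm are (Lu et al., 2020)

$$\|X\|_*=\frac1{n_3}\sum_k\|\bar X^{(k)}\|_*,\qquad \|X\|=\max_k\|\bar X^{(k)}\|.$$

A penalty is *spectral* if it depends only on the singular values of the Fourier slices. It is *monotone* if it is also nondecreasing in them.

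### 3.2 Impulse Noise and Incoherence

**Definition 1 (Impulse Model)** Partition the entries into *cells* of size $b$. The cells are either the single entries ($b=1$) or the tubes ($b=n_3$). Fix a signal $X^\natural\in\mathbb B$, a probability law $\nu$ on $[-1,1]$, and $q\in(0,1]$. To form $Y$, keep each cell of $X^\natural$ independently with probability $q$. Replace the entries of all other cells by independent draws from $\nu$. Write $p=1-q$.

Color images with corrupted pixels have $b=n_3=3$. The *uniform law* means the uniform law on $[-1,1]$.

Fix a nonzero $X_0\in\mathbb B$, with compact singular value decompositions $\bar X_0^{(k)}=U_k\Sigma_kV_k^*$. Its average rank is $r=n_3^{-1}\sum_k\operatorname{rank}\bar X_0^{(k)}$. Let $\Pi$ be the real tensor with Fourier slices $U_kV_k^*$.

**Definition 2 (Incoherence)** The tensor $X_0$ is $\mu$-incoherent if, for all $i,j$,

$$\frac1{n_3}\sum_k\|U_k^*e_i\|_2^2\le\frac{\mu r}{n_1},\qquad \frac1{n_3}\sum_k\|V_k^*e_j\|_2^2\le\frac{\mu r}{n_2},\qquad \|\Pi\|_\infty^2\le\frac{\mu r}{d}.$$

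For $n_3=1$ these are the conditions of Candès et al. (2011). Throughout Sects. 3–8, $X_0$ is $\mu$-incoherent and $W=X^\natural-X_0$. The exactly low-rank case is $W=0$.

### 3.3 A Norm Adapted to the Signal

Define

$$\alpha=\frac{\mu r}{m},\qquad A=C_0\sqrt{b\alpha\log d},\qquad B=C_0\sqrt{b\,n\,n_3\log d}, \tag{3}$$

where $C_0$ is a sufficiently large absolute constant. Note that $B$ does not depend on the signal. Since $\mu\ge1$, we have $\alpha\ge1/(nn_3)\ge1/d$. We assume $A\le1$, which is implied by the hypotheses of all our positive results.

Let $P_\perp$ be the orthogonal projection that maps each $\bar H^{(k)}$ to $(I-U_kU_k^*)\bar H^{(k)}(I-V_kV_k^*)$, and let $P_T=I-P_\perp$. Put

$$N(H)=A\|H\|_1+B\|P_\perp H\|_*.$$

**Proposition 1** *Each standard basis tensor $\delta_e$ satisfies $\|P_T\delta_e\|_F^2\le2\alpha$. For every $H$,*

$$\sqrt b\,\|H\|_F\le\frac{\sqrt2\,N(H)}{C_0\sqrt{\log d}}, \tag{4}$$

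$$B\big(\|X_0+H\|_*-\|X_0\|_*\big)\ge N(H)-2A\|H\|_1. \tag{5}$$

*Proof* The Fourier slices of $\delta_e$ are unimodular multiples of one matrix $e_ie_j^\top$. Hence $\|P_T\delta_e\|_F^2\le\mu r/n_1+\mu r/n_2\le2\alpha$. It follows that

$$\|H\|_F\le\sqrt{2\alpha}\,\|H\|_1+\sqrt{n_3}\,\|P_\perp H\|_*,$$

which gives (4). The subgradient inequality for the matrix nuclear norm, applied to each slice, gives

$$\|X_0+H\|_*-\|X_0\|_*\ge\langle\Pi,H\rangle+\|P_\perp H\|_*.$$

Since $B\|\Pi\|_\infty\le A$, this proves (5). □

## 4 Methodology

### 4.1 Motivation

If $Z$ is uniform and $|x|\le1$, then $\mathbb E|Z-x|=(1+x^2)/2$. For the uniform law and $X\in\mathbb B$, we therefore have

$$\mathbb E\|Y-X\|_1=q\|X-X^\natural\|_1+\frac p2\|X\|_F^2+\frac{pd}2. \tag{6}$$

The replaced entries act as a ridge penalty and shrink the signal. A monotone regularizer can only add to this shrinkage. But the ridge penalty is a function of the singular values, so negative weights can cancel it.

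### 4.2 The Proposed Model

For the uniform law we minimize

$$\omega\|X\|_*-\frac p2\|X\|_F^2+\|Y-X\|_1\qquad\text{over }X\in\mathbb B. \tag{7}$$

A singular value $\sigma$ contributes a multiple of $\omega\sigma-p\sigma^2/2$. Values below $\omega/p$ are pushed down and larger ones are pushed up. Thus (7) separates the singular values as (2) does, without being given the rank.

For a general law put $s_\nu(x)=\mathbb E\operatorname{sgn}(x-Z)$, where $Z\sim\nu$. This is the right derivative of $x\mapsto\mathbb E|Z-x|$.

**Definition 3 (Calibration)** A Borel function $\psi$ on $[-1,1]$ is *calibrated* if $\sup_x|\psi(x)-ps_\nu(x)|\le3q/4$.

The general model is

$$\min_{X\in\mathbb B}\ F(X)=\omega\|X\|_*-\sum_e\int_0^{X_e}\psi(x)\,dx+\|Y-X\|_1. \tag{8}$$

For the uniform law $s_\nu(x)=x$, and $\psi(x)=px$ gives (7). The tolerance in Definition 3 is wide enough that $\nu$ need not be known.

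**Proposition 2 (Calibration from Data)** *Let $|\hat q-q|\le q/10$. Let $t$ be a number such that at least 45% of the entries of $X^\natural$ are $\le t$ and at least 45% are $\ge t$. Let $S$ contain each cell independently with probability $\pi$, independently of $Y$. If $q\ge16A/\sqrt\pi$, then*

$$\psi(x)=\frac1{\pi d}\sum_{e\in S}\operatorname{sgn}(x-Y_e)-\frac{\hat q}2\operatorname{sgn}(x-t)$$

*is calibrated with probability at least $1-d^{-5}$.*

*Proof* Call the first term $\hat\varphi(x)$. It is nondecreasing, with mean $\varphi=ps_\nu+qs_\natural$, where $s_\natural(x)=d^{-1}\sum_e\operatorname{sgn}(x-X^\natural_e)$. The contributions of the cells are independent and bounded by $b/(\pi d)$. Their total variance is at most $b/(\pi d)$. By Bernstein's inequality, a deviation of $q/20$ at a given point has probability at most

$$2\exp(-cq^2\pi d/b)\le2d^{-cC_0^2}.$$

The same holds for left limits. Choose $O(1/q)\le O(d)$ points such that $\varphi$ varies by at most $q/20$ strictly between neighbors. A union bound and monotonicity give $\sup|\hat\varphi-\varphi|\le q/10$ with the stated probability.

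The choice of $t$ gives $s_\natural(x)\in[-0.1,1]$ for $x\ge t$ and $s_\natural(x)\in[-1,0.1]$ for $x<t$. Hence $|qs_\natural(x)-\frac{\hat q}2\operatorname{sgn}(x-t)|\le0.65q$. The total error is at most $3q/4$. □

### 4.3 Adding a Quadratic Loss

For the uniform law and $\theta\ge0$ we also consider

$$F_\theta(X)=\omega\|X\|_*-\frac{p(1+\theta)}2\|X\|_F^2+\|Y-X\|_1+\frac\theta2\|Y-X\|_F^2. \tag{9}$$

At $\theta=0$ this is (7). At $\theta=1/q$ it is, up to a constant, the monotone penalty $\omega\|X\|_*$ plus the convex entrywise loss

$$\ell(y,x)=|y-x|-\frac{xy}q+\frac{qx^2}2. \tag{10}$$

## 5 Uniform Deviation Bounds

Exact recovery requires a form of (6) that holds for the observed loss, at all points and at arbitrarily small distances from $X_0$. We begin with linear functionals.

**Lemma 1** *Let $\Xi$ have independent cells. Suppose its entries are centered, bounded by 1 in absolute value, and of variance at most $\pi$, where $b\alpha\log d\le\pi\le1$. Then*

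$$\sup_{H\ne0}\frac{|\langle\Xi,H\rangle|}{N(H)}\le\frac{\sqrt\pi}{100}$$

*with probability at least $1-d^{-5}$. The expectation of the supremum obeys the same bound.*

**Lemma 2** *Let $(E_e,w_e)\in\mathbb R\times[0,1]$ be random and independent across cells. Put*

$$f(H)=\sum_ew_e\big(|E_e-H_e|-|E_e|\big).$$

*With probability at least $1-d^{-5}$,*

$$|f(H)-\mathbb Ef(H)|\le N(H)\qquad\text{for every }H. \tag{11}$$

The proofs are in Sects. 11.2 and 11.3. Lemma 2 requires no symmetry or continuity of the noise, and (11) has no additive remainder.

## 6 Optimization Procedure

The first algorithm applies to (9). Put $\gamma=\theta q$ and assume $\gamma\le1$.

**Algorithm 1 (Convex–Concave Iteration)** Choose any $X^1\in\mathbb B$ and repeat

$$X^{k+1}=\operatorname*{argmin}_{X\in\mathbb B}\ F_\theta(X)+\frac{1-\gamma}2\|X-X^k\|_F^2. \tag{12}$$

The total coefficient of $\frac12\|X\|_F^2$ in (12) is $q$, so each subproblem is strongly convex. The fixed points of (12) are exactly the stationary points of $F_\theta$ on $\mathbb B$.

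The second algorithm applies to any law $\nu$. It estimates the gradient of the corrected loss in (8) from a fresh batch of cells at each step.

**Algorithm 2 (Restarted Dual Averaging)** The inputs are $Y$, a function $\psi$, and $\hat q$ with $|\hat q-q|\le q/10$.

1. Set $J=\lceil6\log_2d\rceil$, $\tau=\lceil2^{17}\log d\rceil$, $K=J\tau$, $u=1+1/\log d$ and $\omega=\sqrt K B$. Initialize $\widehat X=0$ and $\rho=d$.
2. Give each cell an independent uniform label in $\{0,\dots,2K-1\}$. Let $S_t$ be the union of the cells with label $t$. The function $\psi$ may be computed from the data on $S_0$.
3. For $j=1,\dots,J$, do the following.
   - Put $\beta=256\hat q/\rho$, $X^1=\widehat X$, and
   $$\mathbb D=\{X\in\mathbb B:\|X-\widehat X\|_1\le\rho\},\qquad Q_0(X)=4\beta(\log d)\|X-\widehat X\|_u^2.$$
   - For $i=1,\dots,\tau$, with $t=(j-1)\tau+i$, compute
   $$G_t=(2K-t)\,P_{S_t}\big(\operatorname{sgn}(X^i-Y)-\psi(X^i)\big),$$
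   $$Q_i(X)=Q_{i-1}(X)+\langle G_t,X\rangle+\omega\|X\|_*,\qquad X^{i+1}=\operatorname*{argmin}_{\mathbb D}Q_i.$$
   - Replace $\widehat X$ by the average of $X^2,\dots,X^{\tau+1}$, and replace $\rho$ by $\rho/2$.
4. Return $\widehat X$.

## 7 The Convergence Analysis

**Theorem 1** *Let $\nu$ be uniform and $X^\natural=X_0$. Suppose that $q^{-1/2}\le\theta\le q^{-1}$, $\omega=4\theta B$ and $q\ge16\theta A$. With probability at least $1-2d^{-5}$, the following hold.*

*(i) $X_0$ is the unique global minimizer and the only stationary point of $F_\theta$ on $\mathbb B$.*

*(ii) From every starting point, Algorithm 1 reaches $X_0$ within $C(\log d)/(\theta q)$ steps and stays there.*

*Proof* Put $\Delta(H)=F_\theta(X_0+H)-F_\theta(X_0)$ and

$$g(H)=\omega\big(\|X_0+H\|_*-\|X_0\|_*\big)+q\|H\|_1-\theta\langle Y-qX_0,H\rangle.$$

The function $g$ is convex and $g(0)=0$. Apply Lemma 2 with $E=Y-X_0$ and $w=1$. Together with (6), it gives

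$$\Big|\Delta(H)-g(H)-\frac\gamma2\|H\|_F^2\Big|\le N(H)\qquad\text{whenever }X_0+H\in\mathbb B. \tag{13}$$

Lemma 1, applied to $(Y-qX_0)/2$ with $\pi=1$, gives $|\langle Y-qX_0,H\rangle|\le N(H)$. By (5),

$$g(H)\ge3\theta N(H)+(q-8\theta A)\|H\|_1\ge3\theta N(H)+\frac q2\|H\|_1.$$

Since $1/\theta\le\gamma\le1$, we obtain $N(H)\le\gamma g(H)/3$ and

$$\frac q2\|H\|_1\le\Delta(H)\le\frac43g(H)+\frac\gamma2\|H\|_F^2. \tag{14}$$

In particular, $X_0$ is the unique global minimizer.

Let $H=X^k-X_0$, and use $X_0+(1-\gamma)H$ as a competitor in (12). Convexity gives $g((1-\gamma)H)\le(1-\gamma)g(H)$. Hence, by (13) and (14),

$$\begin{aligned}F_\theta(X^k)-F_\theta(X^{k+1})&\ge\Delta(H)-\Delta((1-\gamma)H)-\frac{(1-\gamma)\gamma^2}2\|H\|_F^2\\&\ge\gamma g(H)-2N(H)+\frac{\gamma^2}2\|H\|_F^2\ \ge\ \frac\gamma4\Delta(H).\end{aligned}$$

Each step thus multiplies the objective gap by at most $1-\gamma/4$. A fixed point must have gap zero, which proves (i).

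Since $1/q\le\sqrt d$, the initial gap is at most $d^C$. After $C\gamma^{-1}\log d$ steps it is below $q^2/4$. Then $\|X^k-X_0\|_\infty<q/2$ by (14). For feasible $H\ne0$, the objective of (12) at $X_0+H$ exceeds its value at $X_0$ by at least

$$\Big(\frac q2-\|X^k-X_0\|_\infty\Big)\|H\|_1>0.$$

So the next iterate is $X_0$, and so are all later ones. □

**Remark 1** For $\theta=q^{-1/2}$ the hypothesis reads $q\ge C(b\alpha\log d)^{1/3}$. For $\theta=1/q$ it reads $q\ge C(b\alpha\log d)^{1/4}$, and the model is the convex program with loss (10).

**Theorem 2** *Let $\nu$ be arbitrary, let $\psi$ be calibrated, and suppose $q\ge32\sqrt K A$. This inequality holds when $q\ge C\sqrt{b\alpha}\,\log^{3/2}d$. With probability at least $1-2d^{-4}$, Algorithm 2 returns $\widehat X$ with*

$$\|\widehat X-X_0\|_1\le\max\{d^{-5},\,576\|W\|_1\}.$$

*Suppose also that $W=0$ and that $\nu$ has a density bounded by $d$. Then, with probability at least $1-5d^{-3}$, the set $\Gamma=\{e:|Y_e-\widehat X_e|\le d^{-5}\}$ is exactly the set of kept entries, and $X_0$ is the unique solution of*

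$$\min\|X\|_*\quad\text{subject to}\quad P_\Gamma X=P_\Gamma Y.$$

The proof is in Sect. 11.4. It also shows that inverse-polynomial accuracy in the $K=O(\log^2d)$ convex subproblems is enough to identify $\Gamma$, so the running time is polynomial. If $\psi$ comes from Proposition 2 with $S=S_0$, the failure probabilities increase by $d^{-5}$.

## 8 Recovery Guarantee

**Theorem 3 (Recovery Theorem)** *Let $\nu$ be arbitrary and $\omega=B$. Suppose $q\ge16A$, that is,*

$$q\ge16C_0\sqrt{\frac{b\,\mu r\log d}{\min\{n_1,n_2\}}}. \tag{15}$$

*With probability at least $1-d^{-5}$, for every calibrated $\psi$ and every $X\in\mathbb B$,*

$$F(X)-F(X_0)\ge\frac q8\|X-X_0\|_1-2q\|W\|_1. \tag{16}$$

*Consequently, every global minimizer $\widehat X$ of (8) satisfies*

$$\|\widehat X-X^\natural\|_1\le17\,\|X^\natural-X_0\|_1.$$

*If $X^\natural=X_0$, then $X_0$ is the unique global minimizer.*

*Proof* Put $H=X-X_0$ and $f(H)=\|Y-X\|_1-\|Y-X_0\|_1$. Then

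$$\mathbb Ef(H)=q\big(\|W-H\|_1-\|W\|_1\big)+\sum_e\int_{(X_0)_e}^{X_e}ps_\nu(x)\,dx.$$

Calibration and the triangle inequality give

$$\mathbb Ef(H)-\sum_e\int_{(X_0)_e}^{X_e}\psi(x)\,dx\ge\frac q4\|H\|_1-2q\|W\|_1.$$

The event of Lemma 2 does not depend on $\psi$. On this event, replacing $\mathbb Ef(H)$ by $f(H)$ costs at most $N(H)$. Adding (5) gives

$$F(X)-F(X_0)\ge\Big(\frac q4-2A\Big)\|H\|_1-2q\|W\|_1,$$

which implies (16). A minimizer therefore has $\|\widehat X-X_0\|_1\le16\|W\|_1$, and the remaining claims follow. □

**Remark 2** No assumption is made on the sizes of the nonzero singular values. The stability constant 17 does not deteriorate as $q\to0$. Since (16) holds for all calibrated $\psi$ at once, Proposition 2 may be used with $\pi=1$.

The theorem also identifies weights for the original penalty (2).

**Corollary 1** *Let $n_3=1$, let $\nu$ be uniform, and let $X^\natural=X_0$. Assume (15) and $p\sigma_r(X_0)\ge B$. In (2) take $\omega=B$ and $\omega_j=p\sigma_j(X_0)-B$. With probability at least $1-d^{-5}$, $X_0$ is the unique global minimizer of $\operatorname{Sep}(X)+\|Y-X\|_1$ on $\mathbb B$.*

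*Proof* The weights are nonnegative and nonincreasing. With $\psi(x)=px$,

$$\operatorname{Sep}(X)+\|Y-X\|_1=F(X)+\frac p2\sum_j\big(\sigma_j(X)-\sigma_j(X_0)\big)^2-\frac p2\|X_0\|_F^2.$$

The matrix $X_0$ minimizes the sum of squares, and it uniquely minimizes $F$. □

These weights depend on the unknown spectrum. Model (7) supplies them automatically.

## 9 Lower Bounds

We begin with models of the form (1).

**Proposition 3** *Let $\nu$ be uniform and $X^\natural=X_0$. Suppose $\mathcal R(tX_0)\le\mathcal R(X_0)<\infty$ for $0<t<1$, and*

$$\zeta=p\|X_0\|_F^2-q\|X_0\|_1>0.$$

*Then $X_0$ is a local minimizer of (1) on $\mathbb B$ with probability at most $\exp\big(-\zeta^2/(2b\|X_0\|_F^2)\big)$. If $X_0$ has entries $\pm1$ and $q<1/2$, this bound is $\exp\big(-(1-2q)^2d/(2b)\big)$.*

*Proof* Consider the right derivative of $t\mapsto\|Y-(1-t)X_0\|_1$ at zero. A kept entry with value $x$ contributes $|x|$. A replaced one contributes $x\operatorname{sgn}(Z-x)$ almost surely, which has mean $-x^2$. The derivative therefore has mean $-\zeta$. Local minimality requires it to be nonnegative. The contribution of a cell $c$ is bounded in absolute value by $\sqrt b\,\|P_cX_0\|_F$, so Hoeffding's inequality gives the claim. □

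The loss (10) overcomes this barrier with a monotone penalty. The next theorem shows that no convex loss improves on its exponent.

Let $n_3=1$, let $r$ be a power of two, let $L$ be even, and put $n=rL$. Let $M$ be the $n\times n$ matrix obtained from the Sylvester–Hadamard matrix of order $r$ by expanding each entry into a constant $L\times L$ block. Every nonzero multiple of $M$ has rank $r$, incoherence 1 and condition number 1.

**Theorem 4 (Limit of Monotone Regularization)** *There are absolute constants $c,L_0>0$ with the following property. Let $\nu$ be uniform, $L\ge L_0$ and $q\le c(r/n)^{1/4}$. Let $\ell:[-1,1]^2\to\mathbb R$ be Borel and convex in its second argument. Let $\mathcal R$ be any monotone penalty with values in $\mathbb R\cup\{+\infty\}$. Then for some $a$ with $0<|a|<1$, the signal $X^\natural=aM$ is the unique solution of*

$$\min_{X\in\mathbb B}\ \mathcal R(X)+\sum_e\ell(Y_e,X_e) \tag{17}$$

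*with probability less than $0.99$.*

Both $\ell$ and $\mathcal R$ may depend on $n$, $r$ and $q$. For example, take $r=1$, $q=n^{-0.3}$ and $n$ large. Every program (17) then fails with probability above $0.01$ on some $aM$. Yet each $aM$ is, with probability tending to one, the unique minimizer of (7) and the only stationary point of $F_\theta$ with $\theta=q^{-1/2}$.

The range (15) is itself sharp in two senses.

**Theorem 5** *There are absolute constants $c,L_0>0$ such that the following hold for $L\ge L_0$ and $q\le1/2$.*

*(i) Let $\nu$ be uniform and $q\le c\sqrt{r/n}$. For every real-valued spectral penalty, monotone or not, the signal $M/2$ is a local minimizer of (1) with probability at most $1/2$.*

*(ii) Let $\nu$ be uniform on $\{-1,1\}$ and $q\le c\sqrt{r\log n/n}$. Every estimator fails to recover some 4-incoherent matrix of rank $r$ in $\mathbb B$ with probability at least $1/2$.*

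Theorems 4 and 5 are proved in Sects. 11.5 and 11.6.

## 10 Conclusion and Discussion

### 10.1 Conclusion

Under impulse noise, negative weights on the large singular values cancel the shrinkage caused by the corrupted entries. For matrices, they lower the required clean fraction to order $(r/n)^{1/2}$, up to logarithms. The best order for a convex loss with a monotone penalty is $(r/n)^{1/4}$. The improved order can be attained in polynomial time.

### 10.2 Discussion

Theorem 4 concerns convex entrywise losses, with the loss and penalty fixed before the data are drawn. It does not restrict nonconvex losses. Indeed, the concave term of (7) can be moved into the loss. For the uniform law, Theorem 5 gives optimality among the models (1), and we make no claim about all estimators. We do not know whether spurious stationary points can be excluded throughout the range (15).

The constants have not been optimized, and no experiments are reported. The negative weights in the experiments of Liu et al. (2024) are far smaller than those in Corollary 1, so our results do not account for their reported gains at 10% corruption.

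## 11 Appendix

### 11.1 Preliminary Lemmas

Besides the scalar inequalities of Hoeffding and Bernstein, symmetrization and Fano's inequality, we use the following results.

**(F1)** (Tropp, 2012, Theorem 1.6) Let $Z_c$ be independent centered $n_1\times n_2$ matrices with $\|Z_c\|\le R$. Suppose that $\sum\mathbb EZ_cZ_c^*$ and $\sum\mathbb EZ_c^*Z_c$ have norm at most $v$. Then

$$\mathbb P\Big(\Big\|\sum Z_c\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

**(F2)** (Maurer, 2016) Let $g_c:\mathbb R^b\to\mathbb R$ be $\lambda$-Lipschitz in the Euclidean norm, and let $G=(G_c)_c$ range over a bounded set. For independent uniform signs,

$$\mathbb E\sup_G\sum_c\varepsilon_cg_c(G_c)\le\sqrt2\,\lambda\,\mathbb E\sup_G\sum_e\varepsilon_eG_e.$$

**(F3)** (Wainwright, 2019, Theorem 3.26) Let $S=\sup_h\sum_ch_c(\xi_c)$ with independent $\xi_c$. Suppose that, for each $h$, the summands lie in deterministic intervals whose squared lengths sum to at most $v$. Then $\mathbb P(S\ge\mathbb ES+t)\le e^{-t^2/(4v)}$.

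**(F4)** (Ball et al., 1994) For $1<u\le2$, the function $\frac12\|\cdot\|_u^2$ is $(u-1)$-strongly convex with respect to $\|\cdot\|_u$.

**(F5)** (Kolmogorov–Rogozin inequality; Rogozin, 1961) Suppose a random variable lies in each closed interval of length $h>0$ with probability at most $7/8$. Then a sum of $L$ independent copies lies in each such interval with probability at most $C/\sqrt L$.

### 11.2 The Proof of Lemma 1

For every $H$,

$$|\langle\Xi,H\rangle|\le\|P_T\Xi\|_\infty\|H\|_1+\|\Xi\|\,\|P_\perp H\|_*.$$

The entry $(P_T\Xi)_e=\langle\Xi,P_T\delta_e\rangle$ is a sum of independent contributions of the cells. By Proposition 1, each entry of $P_T\delta_e$ has absolute value at most $2\alpha$. The contributions are therefore bounded by $2b\alpha$, and their total variance is at most $b\pi\|P_T\delta_e\|_F^2\le2b\pi\alpha$.

Each Fourier slice of $\Xi$ is a sum of independent matrices $z_ce_ie_j^\top$, with $|z_c|\le b$ and $\mathbb E|z_c|^2\le b^2\pi$. There are $n_3/b$ cells at each position $(i,j)$. So (F1) applies with $R=b$ and $v=b\pi nn_3$.

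Bernstein's inequality, (F1) and a union bound give

$$\|P_T\Xi\|_\infty\le C\big(\sqrt{\pi b\alpha\log d}+b\alpha\log d\big),\qquad \|\Xi\|\le C\big(\sqrt{\pi bnn_3\log d}+b\log d\big)$$

with probability at least $1-d^{-5}$. Integrating the tails gives bounds of the same form for the expectations. Since $\pi\ge b\alpha\log d\ge b\log d/(nn_3)$, the square roots dominate. Taking $C_0$ large proves the lemma. □

### 11.3 The Proof of Lemma 2

Write $H=tG$ with $t>0$ and $N(G)=1$. By (4),

$$\sqrt b\,\|G\|_F\le\varrho:=\frac{\sqrt2}{C_0\sqrt{\log d}}\le1.$$

Let $a_e(t)$ be $E_e/t$ clipped to $[-1,1]$. Because $|G_e|\le1$,

$$\frac{f(tG)}t=\sum_cg_c(a(t),G),\qquad g_c(a,G)=\sum_{e\in c}w_e\big(|a_e-G_e|-|a_e|\big).$$

The function $g_c$ is $\sqrt b$-Lipschitz in $G_c$, and $|g_c|\le\sqrt b\,\|G_c\|_2$. Hence (F3) applies with $v=4\varrho^2$ to the suprema below. By continuity they may be taken over countable sets.

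Let $S_\pm=\sup_{H\ne0}\pm(f(H)-\mathbb Ef(H))/N(H)$. Symmetrization gives

$$\mathbb ES_\pm\le2\,\mathbb E\sup_{t,G}\sum_c\varepsilon_cg_c(a(t),G). \tag{18}$$

Condition on $E$ and $w$. Each $a_e(t)$ is monotone in $t$ and varies by at most 1. Thus the curve $t\mapsto a(t)$ has $\ell_1$ length at most $d$, although $t$ ranges over all scales. Choose at most $100d+1$ points that approximate the whole curve within $\ell_1$ distance $1/100$. Replacing $a(t)$ by the nearest of them changes the sum in (18) by at most $1/50$.

For each chosen point $a$, (F2) gives

$$\mathbb E_\varepsilon\sup_G\sum_c\varepsilon_cg_c(a,G)\le\sqrt{2b}\ \mathbb E\sup_{N(G)=1}\sum_e\varepsilon_eG_e\le\frac{\sqrt2}{100}.$$

The last step is Lemma 1 with $\pi=1$ and single-entry cells, for which the adapted norm is $N/\sqrt b$. By (F3), maximizing over the chosen points adds at most $C\varrho\sqrt{\log d}$ to the expectation. For large $C_0$ we conclude that $\mathbb ES_\pm\le1/2$.

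A second use of (F3) gives

$$\mathbb P(S_\pm>1)\le e^{-1/(64\varrho^2)}=d^{-C_0^2/128}.$$

This proves (11). □

### 11.4 The Proof of Theorem 2

*Step 1: one iteration.* Let $\Lambda_t$ be the union of the cells with label at least $t$. The set $\Lambda_K$ contains each cell independently with probability $1/2$. By Lemma 2 with $E=0$, outside an event of probability $d^{-5}$,

$$\|P_{\Lambda_K}H\|_1\ge\tfrac12\|H\|_1-N(H)\qquad\text{for all }H. \tag{19}$$

At step $t\le K$, condition on $S_0,\dots,S_{t-1}$ and the data on these sets. This fixes $\psi$, $\Lambda_t$ and the current point $X^i$. The data on $\Lambda_t$ retain their original law. Its cells belong to $S_t$ independently with probability $\pi_t=1/(2K-t)$. Hence $G_t$ has conditional mean

$$\widetilde G_t=P_{\Lambda_t}\big(q\operatorname{sgn}(X^i-X^\natural)+ps_\nu(X^i)-\psi(X^i)\big).$$

On $\Lambda_t\supseteq\Lambda_K$, each entry of $\widetilde G_t$ has the sign of the corresponding entry of $X^i-X^\natural$, and has magnitude between $q/4$ and $7q/4$. For any $X$, write

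$$H=X-X_0=(X^i-X^\natural)+(X-X^i)+W.$$

It follows that

$$\langle\widetilde G_t,H\rangle\ge\frac q4\|P_{\Lambda_K}H\|_1-2q\|X-X^i\|_1-2q\|W\|_1. \tag{20}$$

Calibration implies $|\psi|\le1$, and the hypothesis implies $\pi_t\ge1/(2K)\ge b\alpha\log d$. So Lemma 1 applies conditionally to $\pi_t(G_t-\widetilde G_t)/4$. It gives

$$|\langle G_t-\widetilde G_t,H\rangle|\le\tfrac12\sqrt K\,N(H)\qquad\text{for all }H. \tag{21}$$

The hypothesis also forces $K\le d$. Thus (19) and all instances of (21) hold with probability at least $1-2d^{-4}$.

Put $h_i(X)=\langle G_t,X\rangle+\omega\|X\|_*$. Combine (5) with (19)–(21). The coefficient of $N(H)$ is $\sqrt K/2-q/4\ge0$, and that of $\|H\|_1$ is $q/8-2\sqrt KA\ge q/16$. For all $X$, therefore,

$$h_i(X)-h_i(X_0)\ge\frac q{16}\|X-X_0\|_1-2q\|X-X^i\|_1-2q\|W\|_1. \tag{22}$$

*Step 2: one stage.* Suppose $\|\widehat X-X_0\|_1\le\rho$, so that $X_0\in\mathbb D$. Since $\|\cdot\|_1\le e\|\cdot\|_u$, (F4) shows that each $Q_i$ is $\beta$-strongly convex with respect to $\|\cdot\|_1$. As $X^i$ minimizes $Q_{i-1}$ on $\mathbb D$,

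$$Q_i(X^{i+1})\ge Q_{i-1}(X^i)+\frac\beta2\|X^{i+1}-X^i\|_1^2+h_i(X^{i+1}).$$

Sum over $i$, and use $Q_0(X^1)=0$ and $Q_\tau(X^{\tau+1})\le Q_\tau(X_0)$. This gives

$$\sum_{i=1}^\tau\Big(h_i(X^{i+1})-h_i(X_0)+\frac\beta2\|X^{i+1}-X^i\|_1^2\Big)\le Q_0(X_0)\le4\beta\rho^2\log d.$$

Insert (22) and use $2qz-\beta z^2/2\le2q^2/\beta$. The $\ell_1$ distance from the new average to $X_0$ is then at most

$$\frac{64\beta\rho^2\log d}{q\tau}+\frac{32q}\beta+32\|W\|_1\le\frac\rho8\Big(\frac{\hat q}q+\frac q{\hat q}\Big)+32\|W\|_1\le\frac\rho3+32\|W\|_1. \tag{23}$$

*Step 3: all stages.* Initially $\|\widehat X-X_0\|_1\le d=\rho$. By (23), this invariant passes to the next stage whenever $\rho\ge192\|W\|_1$. If that holds in every stage, the final error is at most $2^{-J}d\le d^{-5}$. Otherwise consider the first stage with $\rho<192\|W\|_1$. The error at its start is at most $\rho$, and all later movements total at most $2\rho$. The final error is then at most $576\|W\|_1$.

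*Step 4: exact recovery.* Let $W=0$. All kept entries lie in $\Gamma$. A replaced entry can lie in $\Gamma$ only if its draw is within $2d^{-5}$ of its true value. The probability that this occurs anywhere is at most $4d^{-3}$.

Apply Lemma 2 with $E=0$ and $w$ the indicator of the kept entries. Every $H$ that vanishes on those entries satisfies $q\|H\|_1\le N(H)$. For such $H\ne0$, (5) gives

$$B\big(\|X_0+H\|_*-\|X_0\|_*\big)\ge(q-2A)\|H\|_1>0.$$

The total failure probability is at most $2d^{-4}+4d^{-3}+d^{-5}\le5d^{-3}$.

Finally, suppose each minimizer is replaced by a point of $\mathbb D$ within $\ell_1$ distance $\epsilon$. For the exact minimizers, (22) acquires an extra term $-2q\epsilon$. The bound (23) for the computed average increases by at most $33\epsilon$. When $W=0$ and $\epsilon=d^{-5}/200$, it is still at most $\rho/2$. The subproblems are strongly convex with polynomially bounded parameters, so this accuracy is attainable in polynomial time. □

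### 11.5 The Proof of Theorem 4

We may assume $q\le1/2$. Suppose that (17) succeeds with probability at least $0.99$ for every $0<|a|<1$.

*Step 1: symmetry.* Replace $\ell(y,x)$ by $\ell(y,x)+\ell(-y,-x)$, and $\mathcal R$ by $2\mathcal R$. If the old program recovers $aM$ from $Y$ and $-aM$ from $-Y$, then the new one recovers $aM$ from $Y$. So we may assume that $\ell(-y,-x)=\ell(y,x)$, with success probability at least $0.98$ for each $a\in(0,1)$.

Put $y_{ij}=M_{ij}Y_{ij}$. These variables are independent. Each equals $a$ with probability $q$ and is otherwise distributed as a uniform variable $Z$. The total loss is $\sum\ell(y_{ij},M_{ij}X_{ij})$.

For $|x|<1$, let $D^\pm(y,x)$ be the right and left derivatives of $\ell(y,\cdot)$ at $x$. Symmetry gives $D^\pm(-y,x)=-D^\mp(y,-x)$. Define the even nonnegative function

$$\kappa(y)=D^+(y,y)-D^-(y,y).$$

*Step 2: two necessary conditions.* Shrinking a row toward zero increases no singular value. Success at $aM$ therefore implies

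$$\sum_{j=1}^nD^-(y_{ij},a)\le0\qquad\text{for every }i. \tag{24}$$

Next let $i\ne i'$ be rows in the same block, and put $z=e_i-e_{i'}$. Then $z^\top M=0$. The row space of $M$ consists of all block-constant vectors, so we can choose $v$ such that $v^\top M$ is the indicator of the first $L$ columns. The curve

$$t\mapsto\exp\big(t(zv^\top-vz^\top)\big)\,aM$$

has constant singular values and stays in $\mathbb B$ for small $t$. Its derivative at zero is $azv^\top M$. The loss is Lipschitz near $aM$, and $M_{ij}=1$ for $j\le L$. Local minimality thus implies

$$\sum_{j\le L}D^+(y_{ij},a)\ge\sum_{j\le L}D^-(y_{i'j},a),$$

and the same holds with $i$ and $i'$ exchanged.

Call $a$ *regular* if $\ell(Z,\cdot)$ is almost surely differentiable at $a$. By Fubini's theorem, almost every $a$ is regular. Let $S_i=\sum_{j\le L}D^+(y_{ij},a)$, and let $k_i$ be the number of kept entries in this sum. For regular $a$, the two inequalities almost surely imply

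$$|S_i-S_{i'}|\le\kappa(a)(k_i+k_{i'}). \tag{25}$$

Let $\kappa_0$ be a median of $\kappa$ under the uniform law on $(0,1/2)$. Choose a regular $x\in(1/8,1/2)$ with $\kappa(x)\le\kappa_0$.

*Step 3: the case $\kappa_0>0$.* We first show that success on large signals forces the loss to be steep. Fix $a\in(1/2,1)$. By convexity,

$$D^-(y,a)+D^-(-y,a)=D^-(y,a)-D^+(y,-a)$$

is nonnegative for all $y$, and is at least $\kappa(y)$ for $|y|<1/2$. At $y=Z$ it is therefore at least $\kappa_0$ with probability at least $1/4$. Since $p\ge1/2$ and $n\ge L_0$, its sum over the replaced entries is at least $\kappa_0n^2/10$ with probability at least $0.99$.

The sums of $D^-(y_{ij},a)$ and of $D^-(-y_{ij},a)$ over the replaced entries have the same law. Hence, with probability at least $0.49$,

$$\sum_{\text{replaced}}D^-(y_{ij},a)\ge\frac{\kappa_0n^2}{20}.$$

By Markov's inequality, at most $4qn^2$ entries are kept with probability at least $3/4$. These two events and the success event have a common outcome. Summing (24) over $i$ at that outcome gives the deterministic bound

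$$D^-(a,a)\le-h,\qquad h=\frac{\kappa_0}{80q},\qquad\text{for every }a\in(1/2,1). \tag{26}$$

Now consider the signal $xM$. By (26), convexity and symmetry,

$$D^+(y,x)\le-h\ \text{ for }y\in(1/2,1),\qquad D^+(y,x)\ge h\ \text{ for }y\in(-1,-1/2).$$

Each of these ranges contains $y_{ij}$ with probability at least $1/8$. Thus (F5) applies to $S_1$, which is independent of $S_2$. An interval of length $16qL\kappa_0$ is covered by at most $1+1280q^2L$ intervals of length $h$. Therefore

$$\mathbb P\big(|S_1-S_2|\le8qL\kappa_0\big)\le C\big(L^{-1/2}+q^2L^{1/2}\big).$$

On the other hand, $k_1+k_2\le8qL$ with probability at least $3/4$. By (25), the left side is at least $0.73$. This is a contradiction when $L_0$ is large and $q\le cL^{-1/4}$ with $c$ small.

*Step 4: the case $\kappa_0=0$.* Now $\kappa(x)=0$. For the signal $xM$, let $1-\eta$ be the largest point mass of $D^+(y_{ij},x)$, with $\eta=1$ if there is none. Conditioning on all summands but one shows that $\mathbb P(S_i=S_{i'})\le1-\eta$. Success requires (25) for $n/2$ disjoint pairs of rows. Hence $(1-\eta)^{n/2}\ge0.98$, and so $\eta\le0.05/n$.

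Let $g$ be the location of this point mass. With probability at least $0.95$, we have $D^\pm(y_{1j},x)=g$ for all $j$. Thus (24) gives $g\le0$.

Since $p\ge1/2$, we also have $\mathbb P(D^+(Z,x)\ne g)\le2\eta$. By symmetry, with probability at least $1-4\eta$,

$$D^+(Z,x)=g\qquad\text{and}\qquad D^-(Z,-x)=-g.$$

Convexity forces $g\ge0$, so $g=0$. Let $\mathcal Z$ be the set of $y$ for which $\ell(y,\cdot)$ is constant on $[-x,x]$. We have shown that $\mathbb P(Z\notin\mathcal Z)\le0.2/n$.

Since $x>1/8$, we can choose $a\in\mathcal Z\cap(0,x)$. For the signal $aM$, all $y_{1j}$ lie in $\mathcal Z$ with probability at least $0.8$. On this event, setting the first row to zero leaves the loss unchanged and does not increase $\mathcal R$. So $aM$ is not the unique minimizer, which contradicts the success probability $0.98$. □

### 11.6 The Proof of Theorem 5

(i) The derivation of (25) used only local minimality and the fact that $\mathcal R$ is spectral. Apply it to $\ell(y,x)=|y-x|$ at the regular point $a=1/2$. Here $\kappa=2$, and $D^+(y_{ij},1/2)$ takes each of the values $\pm1$ with probability at least $1/8$. By Markov's inequality and (F5) with $h=1$, condition (25) holds for the first two rows with probability at most

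$$\frac14+\frac{C(1+qL)}{\sqrt L}.$$

This is at most $1/2$ for suitable $c$ and $L_0$.

(ii) For $i\le n$, let $M_i$ be $M$ with the first $L$ entries of row $i$ negated. Write $M_i=P(I_r\otimes\mathbf 1_L^\top)$, where $P$ is an $n\times r$ sign matrix. Then $\|P^\top P-nI\|\le2\sqrt r$, so

$$(P^\top P)^{-1/2}=n^{-1/2}(I+E),\qquad\|E\|\le2\sqrt r/n.$$

The entries of $PE$ are bounded by $2/L\le1$. Hence those of the polar factor $P(P^\top P)^{-1/2}$ are bounded by $2/\sqrt n$. This shows that $M_i$ has rank $r$ and is 4-incoherent.

The relative entropy of the observation law under $M_i$ with respect to that under $M$ is

$$Lq\log\frac{1+q}{1-q}\le4Lq^2.$$

By Fano's inequality, the success probability of any estimator, averaged over $i$, is at most $(4Lq^2+\log2)/\log n$. This is at most $1/2$ when $q^2\le(\log n)/(16L)$ and $n\ge16$. □
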